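# A Short Proof of Multiplier Bootstrap Validity for Adaptive Huber Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Zhou (2020) proved that the Gaussian multiplier bootstrap gives valid confidence sets for adaptive Huber regression when the noise has only four moments and the dimension grows with the sample size. This paper gives a short proof of their theorem, with the same rate, for the whole range of robustification parameters. The argument uses no chaining, slicing, Talagrand inequality or Gaussian comparison theorem. Its probabilistic ingredients are Chernoff bounds, finite union bounds and the Berry–Esseen inequality for Euclidean balls. It also shows that the bootstrap loss, although non-convex, may be minimized without any constraint.

## 1 Introduction

Least squares methods have poor deviation properties when the noise is heavy-tailed (Catoni, 2012). The loss of Huber (1964) repairs this defect, provided that its robustification parameter grows with the sample size (Sun, Zhou and Fan, 2020). Deviation bounds alone, however, do not produce confidence sets with a prescribed coverage. Chen and Zhou (2020) obtained such sets by calibrating the excess Huber loss with the multiplier bootstrap. Their main result is a finite sample bound on the bootstrap error, together with the resulting bound on the coverage error. These are Theorems 2.5 and 2.6 in the arXiv version, whose numbering we follow. Our purpose is to give a simpler proof of both.

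### 1.1 Confidence sets

Following Spokoiny and Zhilova (2015), Chen and Zhou approximate the excess loss and its bootstrap counterpart by squared norms of score vectors, and then apply a normal approximation. We keep this plan. Most of their work lies in the first part, which passes through four preliminary theorems. The proofs use a restricted strong convexity bound, obtained from Talagrand's inequality and a comparison of Gaussian processes. They also use several applications of the chaining bounds of Spokoiny (2012, 2013), and two slicing arguments to cope with negative weights.

Three observations replace this machinery.

1. **One set of exceptional observations serves a whole neighborhood.** If the error and the covariate vector of an observation are not too large, its loss is exactly quadratic near the true parameter. The remaining observations affect the curvature by at most a single small matrix, which does not depend on the parameter.
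2. **Negative weights can be handled by counting.** The derivative of the Huber loss is a mixture of sign functions. Hence the bootstrap perturbation of the gradient is bounded, over the entire parameter space, by the largest of finitely many Gaussian vectors.
3. **Relative errors suffice.** After taking square roots, both statistics are compared with a multiple of the same chi variable. Errors in the curvature and in the covariance merely rescale it.

Several ingredients are borrowed. Freezing the Huber Hessian on a small ball by the Cauchy–Schwarz inequality is due to Tsakonas et al. (2014); see the account in d'Orsi, Novikov and Steurer (2021). Localization by convexity is as in Hjort and Pollard (1993), and Lemma A.4 is an elementary deterministic expansion in the spirit of Kuchibhotla (2018). That the Huber loss is a uniformly smoothed absolute loss is familiar from smoothed quantile regression (Tan, Wang and Zhou, 2022). The union bound over sign patterns is the classical device of Vapnik and Chervonenkis (1971). Covering bounds for second and fourth empirical moments also appear in Chen and Zhou (2020).

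### 1.2 Organization of the paper

Section 2 describes the procedure and states the results, and Section 3 discusses their scope. Appendix A contains five elementary lemmas. The theorems are proved in Appendix B.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb S^{d-1}$ for the unit sphere, and $\mathbb B(r)$ for the closed ball of radius $r$ about the origin. The extreme eigenvalues of $\Sigma$ are $\underline\lambda_\Sigma$ and $\overline\lambda_\Sigma$. The indicator of an event is $I(\cdot)$, and $I_d$ is the identity matrix. For $y\ge0$, the relation $x=(1\pm a)y$ means $|x-y|\le ay$. Finally, $G$ denotes a standard normal vector in $\mathbb R^d$, and $H$ is the distribution function of $\|G\|$.

## 2 Robust bootstrap confidence sets

### 2.1 Preliminaries

The data $\mathcal D_n=\{(Y_i,X_i)\}_{i=1}^n$ are independent copies of $(Y,X)$, where $Y=X^\top\theta^*+\varepsilon$ and $\theta^*\in\mathbb R^d$.

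**Condition 1.** (i) The matrix $\Sigma=\mathbb E(XX^\top)$ is positive definite, and $Z=\Sigma^{-1/2}X$ satisfies $\mathbb P(|w^\top Z|\ge A_0x)\le2e^{-x^2}$ for all $w\in\mathbb S^{d-1}$ and $x\ge0$. (ii) Almost surely, $\mathbb E(\varepsilon|X)=0$, $\mathbb E(\varepsilon^2|X)=\sigma^2>0$ and $\mathbb E(\varepsilon^4|X)\le\upsilon_4$.

For $\tau>0$, the Huber loss $\ell_\tau(x)$ equals $x^2/2$ if $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. Let $\hat\theta_\tau$ minimize $\mathcal L_\tau(\theta)=\sum_{i=1}^n\ell_\tau(Y_i-X_i^\top\theta)$. The statistic of interest is the excess loss
$$
T=\mathcal L_\tau(\theta^*)-\mathcal L_\tau(\hat\theta_\tau).
$$

### 2.2 Multiplier bootstrap

Let $U_1,\dots,U_n$ be independent $\mathcal N(0,1)$ variables, independent of the data. Put $W_i=1+U_i$ and $\mathbb P^*=\mathbb P(\cdot\,|\mathcal D_n)$. For a radius $R\in(0,\infty]$, define
$$
\mathcal L^{\rm b}_\tau(\theta)=\sum_{i=1}^nW_i\,\ell_\tau(Y_i-X_i^\top\theta),\qquad
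T^{\rm b}=\mathcal L^{\rm b}_\tau(\hat\theta_\tau)-\inf_{\|\theta-\hat\theta_\tau\|\le R}\mathcal L^{\rm b}_\tau(\theta)\in[0,\infty].
$$
The bootstrap threshold is $z^{\rm b}_\alpha=\inf\{z\ge0:\mathbb P^*(T^{\rm b}>z)\le\alpha\}$, with $\inf\emptyset=\infty$. The confidence set $\{\theta:\mathcal L_\tau(\theta)-\mathcal L_\tau(\hat\theta_\tau)\le z^{\rm b}_\alpha\}$ misses $\theta^*$ exactly when $T>z_\alpha^{\rm b}$.

### 2.3 Theoretical results

**Theorem 2.1.** *Assume Condition 1. Let $t>0$, $v>0$ and $\eta\in[1/4,1/2)$, and take*
$$
\tau=v\Big(\frac n{d+t}\Big)^\eta,\qquad 5\sigma\sqrt{\frac{d+t}{n\underline\lambda_\Sigma}}\le R\le\infty. \tag{2.1}
$$
*Then, with probability at least $1-e^{-t}$ over $\mathcal D_n$,*
$$
\sup_{z\ge0}\big|\mathbb P(T\le z)-\mathbb P^*(T^{\rm b}\le z)\big|\le C\Delta+3e^{-t},
$$
*where*
$$
\Delta=d^{3/2}n^{-1/2}+d^{1/2}\{(d+t)/n\}^{1-2\eta}+(d+t)^{3\eta}n^{1/2-3\eta}
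$$
*and $C$ depends only on upper bounds for $A_0$, $v/\sigma$ and $\upsilon_4/v^4$.*

**Theorem 2.2** (Validity of the bootstrap). *Under the conditions of Theorem 2.1,*
$$
\sup_{0<\alpha<1}\big|\mathbb P(T>z^{\rm b}_\alpha)-\alpha\big|\le C\Delta+4e^{-t}.
$$
*For $\eta=1/4$, the right-hand side may be replaced by $C\{(d+t)^3/n\}^{1/4}+4e^{-t}$. In particular, taking $t=\log n$, the coverage error tends to zero if $\tau\asymp\{n/(d+\log n)\}^{1/4}$ and $d=o(n^{1/3})$.*

Chen and Zhou state these bounds for $v\ge\upsilon_4^{1/4}$, with $6e^{-t}$, $7e^{-t}$ and $16e^{-t}$ in place of $e^{-t}$, $3e^{-t}$ and $4e^{-t}$.

**Remark 1** (On the radius). Theorems 2.5 and 2.6 of Chen and Zhou inherit the radius from their Theorems 2.3 and 2.4. There $R\asymp v$ and $n\ge c_3(d+t)\overline\lambda_\Sigma/\underline\lambda_\Sigma$ for a sufficiently large constant $c_3$. Their model has an intercept, so $\overline\lambda_\Sigma\ge1$, and they take $v\ge\upsilon_4^{1/4}\ge\sigma$. The lower bound in (2.1) is then at most $5vc_3^{-1/2}$, so (2.1) covers their setting.

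Some condition linking $R$ to $\Sigma$ is unavoidable. Replacing $X$ by $sX$ changes neither Condition 1 nor $T$, but for a fixed finite $R$ it sends $T^{\rm b}$ to zero as $s\to0$.

**Remark 2** (On the range of $\eta$). The argument in the arXiv version of Chen and Zhou (2020) carries an additive remainder of order $(d+t)/\sqrt n$. This is absorbed by $\Delta$ when $\eta\le1/3$, but not in general. For example, $d=1$, $t=\sqrt n$ and $\eta=2/5$ give $\Delta\asymp n^{-1/10}$. Working with relative errors avoids this remainder and covers the entire stated range.

## 3 Discussion

The proof is short partly because it works only where the conclusion is non-trivial. There, $\|Z\|$ is typically smaller than $n^{1/6}$ while $\tau/v$ is larger, so few observations leave the quadratic part of the loss. The preliminary Theorems 2.1–2.4 of Chen and Zhou apply in wider regimes. They are neither used nor reproved here, and the same goes for their results on tuning and multiple testing. We have not tried to optimize constants.

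Non-negative weights are often preferred because they preserve convexity (He et al., 2023). The case $R=\infty$ shows that, for the Huber loss, Gaussian weights are statistically valid even under global minimization. Sharper normal approximations for centered balls are now available (Naumov et al., 2026), but they are not needed for the rates above.

## Appendix A: Notations and Preliminaries

### A.1 Notations

Dividing $Y$, $\theta$, $\tau$ and $R$ by $v$, we may assume $v=1$. We may also assume $A_0\ge1$. Constants $C$ may change from line to line and depend only on upper bounds for $A_0$, $1/\sigma$ and $\upsilon_4$. Put
$$
p=d+t,\qquad \delta=\tau^2p/n,\qquad\text{so that}\qquad \Delta=d^{3/2}n^{-1/2}+\sqrt d\,\delta+\sqrt n\,\tau^{-3}.
$$
We assume throughout that $\Delta\le c_0$, where $c_0<1$ is a sufficiently small constant. Otherwise both theorems are trivial. Then $\tau\ge n^{1/6}\ge1$, so $p\le n$, and the range of $\eta$ gives $\tau^2\le n/p\le\tau^4$. In summary,
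$$
d\le c_0^{2/3}n^{1/3},\qquad n^{1/3}\le\tau^2\le n,\qquad \tau^{-2}\le\sqrt{p/n}\le\delta\le c_0. \tag{A.1}
$$

Let $Z_i=\Sigma^{-1/2}X_i$. In the coordinates $u=\Sigma^{1/2}(\theta-\theta^*)$, the two averaged losses are
$$
F(u)=\frac1n\sum_{i=1}^n\ell_\tau(\varepsilon_i-Z_i^\top u),\qquad F^{\rm b}(u)=\frac1n\sum_{i=1}^nW_i\,\ell_\tau(\varepsilon_i-Z_i^\top u),
$$
and $\hat u=\Sigma^{1/2}(\hat\theta_\tau-\theta^*)$ minimizes $F$. Write $\psi(x)=\ell_\tau'(x)=\operatorname{sign}(x)\min(|x|,\tau)$ and $\xi_i=\psi(\varepsilon_i)$. The exceptional observations and the local radius are given by
$$
B_i=I\big(|\varepsilon_i|>\tau/2\ \text{ or }\ \|Z_i\|>n^{1/6}\big),\qquad r=\tau n^{-1/6}/2\ \ge\ 1/2.
$$
By the Cauchy–Schwarz inequality,
$$
|\varepsilon_i-Z_i^\top u|\le\tau\quad\text{whenever } B_i=0 \text{ and } u\in\mathbb B(r). \tag{A.2}
$$

For scalars $a=(a_i)_{i\le n}$, let
$$
M(a)=\frac1n\sum_{i=1}^na_iZ_iZ_i^\top,
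$$
where operations inside $M(\cdot)$ are taken entrywise. Note that $\|M(a)\|\le\|M(b)\|$ if $|a_i|\le b_i$ for all $i$. Since $\mathbb Ee^{\|G\|^2/4}=2^{d/2}$, we also have
$$
\mathbb P(\|G\|^2>x)\le2^{d/2}e^{-x/4}. \tag{A.3}
$$

The only non-elementary result we use is the Berry–Esseen inequality for balls of Bentkus (2003); see also Raič (2019, Theorem 1.3 and Example 1.2). The original proof relies on an inequality of this type as well. If $V_1,\dots,V_n$ are independent and identically distributed in $\mathbb R^d$, with mean zero and covariance $I_d$, then for an absolute constant $C$,
$$
\sup_{x}\Big|\mathbb P\Big(\Big\|\frac1{\sqrt n}\sum_{i=1}^nV_i\Big\|\le x\Big)-H(x)\Big|\le \frac{C\,\mathbb E\|V_1\|^3}{\sqrt n}. \tag{A.4}
$$

### A.2 Technical lemmas

The first lemma provides one net for all the forms that occur below.

**Lemma A.1.** *There is a set $\mathcal N\subseteq\mathbb S^{d-1}$ with $|\mathcal N|\le e^{Cd}$ such that $\sup_{\mathbb S^{d-1}}|Q|\le2\max_{\mathcal N}|Q|$ for every polynomial $Q$ of degree at most four.*

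*Proof.* For $d=1$ take $\mathcal N=\{-1,1\}$. Otherwise let $L=\sup_{\mathbb S^{d-1}}|Q|$. On a great circle, $Q$ is a trigonometric polynomial of degree at most four whose Fourier coefficients are bounded by $L$. Its derivative is therefore bounded by $\sum_{|j|\le4}|j|L=20L$. Any $1/40$-net for the geodesic distance has the required property, and the usual volume argument gives one of size at most $e^{Cd}$. ∎

The next lemma contains all the concentration we need for the data.

**Lemma A.2.** *There is an event $\mathcal E$, determined by $\mathcal D_n$, with $\mathbb P(\mathcal E)\ge1-e^{-t}$, on which*
$$
\|\nabla F(0)\|+\|M(1)-I_d\|+\|M(\xi^2)-\sigma^2I_d\|+\|M(\tau^2B)\|\le C\delta \tag{A.5}
$$
*and*
$$
\sup_{w\in\mathbb S^{d-1}}\frac1n\sum_{i=1}^n(1-B_i)(w^\top Z_i)^4\le C. \tag{A.6}
$$

*Proof.* We drop the index $i$ for a generic observation. Lemma A.1, applied to $w\mapsto w^\top Z$, and (A.1) give
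$$
\mathbb P(\|Z\|>n^{1/6})\le2e^{Cd-n^{1/3}/(4A_0^2)}\le 2e^{-n^{1/3}/(8A_0^2)}\le Cn^{-4}\le C\tau^{-8}.
$$
Fix $w\in\mathbb S^{d-1}$, and put $\zeta=w^\top Z$, $K=8A_0^2$ and $g=(1+\zeta^8)e^{\zeta^2/K}$. Condition 1(i) implies $\mathbb Eg^2\le C$. Moreover, $\tau^4B\le16\varepsilon^4+\tau^4I(\|Z\|>n^{1/6})$. Condition 1(ii) and the Cauchy–Schwarz inequality now yield
$$
\mathbb E\{(1+\varepsilon^4+\tau^4B)g\}\le C. \tag{A.7}
$$

The five quantities in the lemma correspond to the five variables
$$
V=\xi\zeta,\qquad \zeta^2,\qquad \xi^2\zeta^2,\qquad \tau^2B\zeta^2,\qquad (1-B)\zeta^4 .
$$
From $|\varepsilon-\xi|\le\varepsilon^4/\tau^3$, $0\le\varepsilon^2-\xi^2\le\varepsilon^4/\tau^2$ and (A.7), their means satisfy
$$
\begin{gathered}
|\mathbb E(\xi\zeta)|\le C\tau^{-3},\qquad \mathbb E\zeta^2=1,\qquad |\mathbb E(\xi^2\zeta^2)-\sigma^2|\le C\tau^{-2},\\
\mathbb E(\tau^2B\zeta^2)\le C\tau^{-2},\qquad \mathbb E\{(1-B)\zeta^4\}\le C.
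\end{gathered}\tag{A.8}
$$
Each of the five satisfies
$$
|V|\le\tau^2(1+\zeta^2)\qquad\text{and}\qquad V^2\le(1+\varepsilon^4+\tau^4B)(1+\zeta^8).
$$
For the last variable, the first bound holds because $\zeta^2\le n^{1/3}\le\tau^2$ when $B=0$.

Take $\lambda=\pm1/(K\tau^2)$. By (A.7) and the inequality $e^x\le1+x+x^2e^{|x|}$, we get $\mathbb Ee^{\lambda V}\le\exp(\lambda\mathbb EV+C\tau^{-4})$. Since $n\delta/\tau^2=p$ and $n/\tau^4\le p$, Markov's inequality gives
$$
\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nV_i-\mathbb EV\Big|>x\delta\Big)\le2e^{-(x/K-C)p}.
$$
For a large constant $x$, the sum of these probabilities over the five variables and all $w\in\mathcal N$ is at most $e^{-t}$. Each centered average is a polynomial in $w$ of degree at most four. By Lemma A.1, with probability at least $1-e^{-t}$, all five are bounded by $2x\delta$ on the sphere. Combine this with (A.8) and $\tau^{-2}\le\delta$. ∎

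We turn to the multipliers. The supremum in the next lemma extends over all of $\mathbb R^d$.

**Lemma A.3.** *For data in $\mathcal E$, there is an event $\mathcal E^*$ with $\mathbb P^*(\mathcal E^*)\ge1-e^{-t}-C\Delta$ on which*
$$
\max_i|U_i|\le\tau^2,\qquad \|M((1-B)U)\|\le C\delta,\qquad \sup_{u\in\mathbb R^d}\|\nabla F^{\rm b}(u)-\nabla F(u)\|\le \frac r{16}.
$$

*Proof.* The first bound fails with probability at most $n\tau^{-6}\mathbb E|U_1|^3\le2\Delta^2\le2\Delta$.

For $w\in\mathcal N$, the variable $w^\top M((1-B)U)w$ is centered normal under $\mathbb P^*$, with variance at most $C/n$ by (A.6). A union bound and Lemma A.1 show that $\|M((1-B)U)\|\le C\sqrt{p/n}\le C\delta$ with probability at least $1-e^{-t}$.

For the third bound, the identity $\psi(x)=\frac12\int_{-\tau}^\tau\operatorname{sign}(x-a)\,da$ gives
$$
\nabla F(u)-\nabla F^{\rm b}(u)=\frac12\int_{-\tau}^{\tau}\frac1n\sum_{i=1}^n\operatorname{sign}(\varepsilon_i-Z_i^\top u-a)\,U_iZ_i\,da .
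$$
The $n$ hyperplanes $\{(u,a):Z_i^\top u+a=\varepsilon_i\}$ cut $\mathbb R^{d+1}$ into at most $\sum_{j\le d+1}\binom nj\le(n+1)^{d+1}$ open cells (Matoušek, 2002, Section 6.1). Let $\mathcal S\subseteq\{-1,1\}^n$ be the set of sign vectors of these cells. It depends only on the data. For each $u$, the sign vector in the integrand belongs to $\mathcal S$ for all but finitely many $a$. Hence
$$
\sup_{u\in\mathbb R^d}\|\nabla F^{\rm b}(u)-\nabla F(u)\|\le\tau\max_{s\in\mathcal S}\Big\|\frac1n\sum_{i=1}^ns_iU_iZ_i\Big\|.
$$
Under $\mathbb P^*$, each vector on the right is centered normal with covariance $M(1)/n$, and $\|M(1)\|\le2$. By (A.3), the maximum exceeds $r/(16\tau)=n^{-1/6}/32$ with probability at most
$$
(n+1)^{d+1}\,2^{d/2}\exp(-2^{-13}n^{2/3}).
$$
Since $d\le n^{1/3}$, this is at most $Cn^{-1/2}\le C\Delta$. ∎

The last two lemmas do not involve the regression model.

**Lemma A.4.** *Let $f:\mathbb R^d\to\mathbb R$ be continuously differentiable, and suppose that for some $0\le\gamma\le1/2$,*
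$$
\|\nabla f(u)-\nabla f(u')-(u-u')\|\le\gamma\|u-u'\|\qquad\text{for all }u,u'\in\mathbb B(r). \tag{A.9}
$$

*(i) For $u,u'\in\mathbb B(r)$, we have $f(u)-f(u')-\nabla f(u')^\top(u-u')=(1\pm\gamma)\|u-u'\|^2/2$.*

*(ii) Suppose also that $f(u)>f(0)$ whenever $\|u\|\ge r$. Then $f$ has a unique global minimizer $m$, with $\|m\|<r$, and for all $u\in\mathbb B(r)$,*
$$
\|u-m\|\le2\|\nabla f(u)\|,\qquad \sqrt{2\{f(u)-f(m)\}}=(1\pm3\gamma)\|\nabla f(u)\|.
$$

*Proof.* Part (i) follows by integrating (A.9) along the segment from $u'$ to $u$.

In (ii), a global minimizer exists by compactness, and every global minimizer $m$ satisfies $\|m\|<r$ and $\nabla f(m)=0$. Taking $u'=m$ in (A.9) and in (i) gives
$$
\|\nabla f(u)\|=(1\pm\gamma)\|u-m\|,\qquad 2\{f(u)-f(m)\}=(1\pm\gamma)\|u-m\|^2.
$$
All claims follow, since $\sqrt{1+\gamma}/(1-\gamma)\le1+3\gamma$ and $\sqrt{1-\gamma}/(1+\gamma)\ge1-2\gamma$. ∎

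For a random variable $\Lambda$ with values in $[0,\infty]$, write $\rho(\Lambda)=\sup_x|\mathbb P(\Lambda\le x)-H(x)|$. Let $\rho^*$ denote the same distance under $\mathbb P^*$.

**Lemma A.5.** *Let $0\le a\le1/2$ and $b\ge0$, and let $\Lambda'$ be finite. If $|\Lambda-\Lambda'|\le a\Lambda'+b$ outside an event of probability at most $\beta$, then*
$$
\rho(\Lambda)\le\rho(\Lambda')+4\sqrt d\,a+2b+\beta.
$$

*Proof.* The density $h_d(x)\propto x^{d-1}e^{-x^2/2}$ of $\|G\|$ is largest at $x_0=\sqrt{d-1}$. There $(\log h_d)'$ vanishes, and $(\log h_d)''\ge-2$ on $(x_0,\infty)$. Thus $1\ge h_d(x_0)\int_0^\infty e^{-s^2}ds$, so $h_d\le2$ for every $d$. Consequently,
$$
xh_d(x)=\mathbb E\|G\|\cdot h_{d+1}(x)\le2\sqrt d.
$$
It follows that $H$ is $2$-Lipschitz and that $|H(\lambda x)-H(x)|\le2\sqrt d\,|\log\lambda|$ for $\lambda>0$. To conclude, use $|\log(1\pm a)|\le2a$ and
$$
\mathbb P\Big(\Lambda'\le\frac{x-b}{1+a}\Big)-\beta\ \le\ \mathbb P(\Lambda\le x)\ \le\ \mathbb P\Big(\Lambda'\le\frac{x+b}{1-a}\Big)+\beta.\qquad ∎
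$$

## Appendix B: Proofs for Section 2

### B.1 Proof of Theorem 2.1

We first apply Lemma A.4 to both losses, and then compare each statistic with the chi distribution.

**Step 1** (Wilks approximations). We work on $\mathcal E$, and also on $\mathcal E^*$ for statements about $F^{\rm b}$. Let $u,u'\in\mathbb B(r)$. As $\psi$ is non-decreasing and $1$-Lipschitz,
$$
\psi(\varepsilon_i-Z_i^\top u')-\psi(\varepsilon_i-Z_i^\top u)=q_i\,Z_i^\top(u-u')\qquad\text{for some }q_i\in[0,1].
$$
By (A.2), we can take $q_i=1$ whenever $B_i=0$. Therefore $\nabla F^{\rm b}(u)-\nabla F^{\rm b}(u')=M(Wq)(u-u')$, where
$$
M(Wq)=M(1)+M((1-B)U)+M(B(Wq-1)).
$$
Since $|W_iq_i-1|=|q_iU_i-(1-q_i)|\le\tau^2$, the last matrix has norm at most $\|M(\tau^2B)\|$. Lemmas A.2 and A.3 give $\|M(Wq)-I_d\|\le C\delta$. So $F^{\rm b}$ satisfies (A.9) with $\gamma=C\delta\le1/2$. The same calculation with every $U_i$ replaced by zero shows that $F$ does too.

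Next, $\|\nabla F(0)\|\le C\delta\le r/8$, because $r\ge1/2$. By Lemma A.4(i), $F(u)-F(0)\ge r^2/4-r^2/8=r^2/8$ when $\|u\|=r$. The function $F$ is convex, and $F^{\rm b}-F$ is $(r/16)$-Lipschitz on $\mathbb R^d$ by Lemma A.3. Hence, for all $\|u\|\ge r$,
$$
F(u)-F(0)\ge\frac{r\|u\|}8>0,\qquad F^{\rm b}(u)-F^{\rm b}(0)\ge\frac{r\|u\|}{16}>0.
$$
Lemma A.4(ii) thus applies to both functions. For $F$ at the point $u=0$, it gives $\hat u\in\mathbb B(r)$ and
$$
\|\hat u\|\le C\delta,\qquad \sqrt{2T}=(1\pm C\delta)\sqrt n\,\|\nabla F(0)\|. \tag{B.1}
$$
For $F^{\rm b}$ at the point $u=\hat u$, it gives a global minimizer $\hat u^{\rm b}$ with
$$
\|\hat u^{\rm b}-\hat u\|\le2\|\nabla F^{\rm b}(\hat u)\|,\qquad \sqrt{2n\{F^{\rm b}(\hat u)-F^{\rm b}(\hat u^{\rm b})\}}=(1\pm C\delta)\sqrt n\,\|\nabla F^{\rm b}(\hat u)\|. \tag{B.2}
$$

**Step 2** (The excess loss). Let $\mu$ and $\Gamma$ be the mean and covariance of $\xi_1Z_1$. By (A.8),
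$$
\|\mu\|\le C\tau^{-3},\qquad \|\Gamma-\sigma^2I_d\|\le C\tau^{-2}\le C\delta\le\sigma^2/2.
$$
Put $V_i=\Gamma^{-1/2}(\xi_iZ_i-\mu)$ and $S=n^{-1/2}\sum_{i=1}^nV_i$. Condition 1 gives
$$
\mathbb E\|V_1\|^3\le C\,\mathbb E(|\varepsilon|^3\|Z\|^3)\le C\,\mathbb E\|Z\|^3\le Cd^{3/2},
$$
so $\rho(\|S\|)\le Cd^{3/2}n^{-1/2}$ by (A.4). Since $-\sqrt n\,\nabla F(0)=\Gamma^{1/2}S+\sqrt n\,\mu$, it follows from (B.1) that on $\mathcal E$,
$$
\big|\sqrt{2T}/\sigma-\|S\|\big|\le C\delta\|S\|+C\sqrt n\,\tau^{-3}.
$$
Lemma A.5 now yields
$$
\rho(\sqrt{2T}/\sigma)\le C\Delta+e^{-t}. \tag{B.3}
$$

**Step 3** (The bootstrap excess loss). Fix data in $\mathcal E$ and put $\hat\xi_i=\psi(\varepsilon_i-Z_i^\top\hat u)$. Because $\nabla F(\hat u)=0$,
$$
\sqrt n\,\nabla F^{\rm b}(\hat u)=-\frac1{\sqrt n}\sum_{i=1}^nU_i\hat\xi_iZ_i.
$$
Under $\mathbb P^*$ this vector is exactly centered normal, with covariance $M(\hat\xi^2)$.

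We always have $|\hat\xi_i^2-\xi_i^2|\le\tau^2$ and $|\hat\xi_i^2-\xi_i^2|\le2|\xi_i||Z_i^\top\hat u|+(Z_i^\top\hat u)^2$. Using the first bound when $B_i=1$ and the second when $B_i=0$, we obtain
$$
|\hat\xi_i^2-\xi_i^2|\le\tau^2B_i+\delta\,\xi_i^2+2\delta^{-1}(1-B_i)(Z_i^\top\hat u)^2.
$$
Multiply by $(w^\top Z_i)^2$, where $w\in\mathbb S^{d-1}$, and average over $i$. The first two terms contribute at most $C\delta$ by (A.5). By the Cauchy–Schwarz inequality, (A.6) and (B.1), the third contributes at most $C\delta^{-1}\|\hat u\|^2\le C\delta$. Another use of (A.5) gives
$$
\|M(\hat\xi^2)-\sigma^2I_d\|\le C\delta.
$$
Thus $G=M(\hat\xi^2)^{-1/2}\sqrt n\,\nabla F^{\rm b}(\hat u)$ is standard normal under $\mathbb P^*$, and
$$
\sqrt n\,\|\nabla F^{\rm b}(\hat u)\|=(1\pm C\delta)\,\sigma\|G\|. \tag{B.4}
$$

By (A.3), $\mathbb P^*(\|G\|>2\sqrt p)\le2^{d/2}e^{-p}\le e^{-t}$. On $\mathcal E^*\cap\{\|G\|\le2\sqrt p\}$, it follows from (B.2), (B.4) and (2.1) that
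$$
\|\Sigma^{-1/2}(\hat u^{\rm b}-\hat u)\|\le5\sigma\sqrt{p/(n\underline\lambda_\Sigma)}\le R.
$$
On this event the global minimizer satisfies the constraint, so $T^{\rm b}=n\{F^{\rm b}(\hat u)-F^{\rm b}(\hat u^{\rm b})\}$. Then (B.2) and (B.4) give $\sqrt{2T^{\rm b}}/\sigma=(1\pm C\delta)\|G\|$. Applying Lemma A.5 under $\mathbb P^*$, we conclude that
$$
\rho^*(\sqrt{2T^{\rm b}}/\sigma)\le C\Delta+2e^{-t}\qquad\text{on }\mathcal E. \tag{B.5}
$$
The theorem follows from (B.3), (B.5) and the triangle inequality. ∎

### B.2 Proof of Theorem 2.2

Let $e_1$ and $e_2$ be the right-hand sides of (B.3) and (B.5). The map $J(z)=H(\sqrt{2z}/\sigma)$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,1]$. For every $y\in[0,1]$,
$$
|\mathbb P\{J(T)\le y\}-y|\le e_1\qquad\text{and, on }\mathcal E,\qquad|\mathbb P^*\{J(T^{\rm b})\le y\}-y|\le e_2.
$$
Since $J(z^{\rm b}_\alpha)$ is the smallest $y\in[0,1]$ with $\mathbb P^*\{J(T^{\rm b})\le y\}\ge1-\alpha$, the second bound gives $|J(z^{\rm b}_\alpha)-(1-\alpha)|\le e_2$ on $\mathcal E$. Hence
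$$
\mathbb P\{J(T)>1-\alpha+e_2\}-e^{-t}\le\mathbb P(T>z^{\rm b}_\alpha)\le\mathbb P\{J(T)>1-\alpha-e_2\}+e^{-t}.
$$
By the first bound,
$$
|\mathbb P(T>z^{\rm b}_\alpha)-\alpha|\le e_1+e_2+e^{-t}\le C\Delta+4e^{-t}.
$$

Finally, let $\eta=1/4$. If $p^3>n$, the claimed bound is trivial. Otherwise
$$
\Delta=(d^3/n)^{1/2}+(dp/n)^{1/2}+(p^3/n)^{1/4}\le3(p^3/n)^{1/4}.\qquad ∎
$$

## References

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113** 385–402.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **48** 1148–1185.

Chen, X. and Zhou, W.-X. (2020). Robust inference via multiplier bootstrap. *Ann. Statist.* **48** 1665–1691. arXiv:1903.07208.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. In *Proc. 38th International Conference on Machine Learning*. arXiv:2009.14774.

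He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Econometrics* **232** 367–388.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint. arXiv:1107.3806.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Matoušek, J. (2002). *Lectures on Discrete Geometry.* Springer, New York.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* **25** 2824–2853.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* **40** 2877–2909.

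Spokoiny, V. (2013). Bernstein–von Mises theorem for growing parameter dimension. arXiv:1302.3430.

Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. *Ann. Statist.* **43** 2653–2675.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* **115** 254–265.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *J. R. Stat. Soc. Ser. B* **84** 205–233.

Tsakonas, E., Jaldén, J., Sidiropoulos, N. D. and Ottersten, B. (2014). Convergence of the Huber regression M-estimate in the presence of dense outliers. *IEEE Signal Process. Lett.* **21** 1211–1214.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
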